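# Monte Carlo Game Solving with Lazy Updates: Constant Regret and Near-Linear Running Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Two families of iterative methods are used to solve two-player zero-sum extensive-form games. Sampling methods, descended from Monte Carlo counterfactual regret minimization (MCCFR), have cheap rounds and can scale linearly with the size of the game, but their convergence rate is $T^{-1/2}$. First-order methods converge at rate $T^{-1}$, but each round traverses the game tree and the number of rounds also grows with the game. Their best general running-time bound can be quadratic in the number $n$ of leaves.

We show that the two advantages are compatible. Our algorithm samples one trajectory per player in each round and re-evaluates $O(\log n)$ leaves in expectation. In every perfect-recall game of height $D$, each player's expected regret in self-play is $O(Dn\log n)$, independently of $T$, and the expected duality gap of the average profile is $O(Dn\log n/T)$. An $\varepsilon$-Nash equilibrium is therefore found in expected time $\widetilde O(D^2n/\varepsilon)$. The key step measures the staleness of a strategy by a divergence between distributions over leaves. Updating each information set at a rate proportional to its counterfactual reach removes exactly this divergence, and a short look-ahead step pays for the remaining error. A deterministic schedule gives running time $\widetilde O(D^4n/\varepsilon)$.

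## 1 Introduction

Large zero-sum extensive-form games are usually solved by regret minimization in self-play. MCCFR [19] and its descendants examine a small random part of the game tree in each round. First-order methods on the sequence form [12, 17] examine all of it. The general guarantees for the first family decay as $T^{-1/2}$, with or without variance-reducing baselines [6, 22], while the second family converges at rate $T^{-1}$.

The dependence on the size of the game has been sharpened on both sides. Suppose that the game has $n$ leaves, height $D$, a total of $N=O(Dn)$ sequences, and payoffs in $[-1,1]$. With balanced exploration, $\widetilde O(\mathrm{poly}(D)\,N/\varepsilon^2)$ sampled trajectories suffice for an $\varepsilon$-Nash equilibrium [2, 11]. For first-order methods, successive improvements of the regularizer have led to $O(\log\Pi/\varepsilon)$ traversals, where $\Pi$ bounds each player's number of reduced pure strategies [7, 9, 10, 17]. Fan et al. [7] show that this regularizer is optimal up to logarithmic factors. However, $\log\Pi$ can be proportional to $n$ for both players. This already happens if a coin decides which player publicly selects one of $n/8$ matrix games of size $2\times2$. The resulting time bound is then $n^2/\varepsilon$.

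These results leave a basic question open. Can a method with Monte Carlo rounds converge at rate $T^{-1}$ while keeping a linear dependence on the size of the game? The size requirement matters, since one can always spread a full traversal over $n$ rounds and obtain a gap of order $n\log\Pi/T$. A positive answer gives an algorithm with running time $\widetilde O(\mathrm{poly}(D)\,n/\varepsilon)$. To our knowledge, no algorithm of any kind was known to achieve this for general games. It was known for special cases, including matrix games [21] and, through area convexity, box-simplex games [23].

There are two obstacles. First, sampled utilities put noise into the cumulative utility of every deviation, including deviations into parts of the tree that current play avoids. We therefore use sampling only to decide where to compute, and keep all values exact. Second, exact values are affordable only if most information sets are left stale. Changing a strategy near the root affects many leaves and must happen rarely. A small subtree on which the opponent concentrates must instead be updated often, and the location of that subtree changes during the run. Information sets on a single path may thus be updated at rates that differ by a factor of $n$.

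Our main observation is that the payoff lost to staleness limits its own growth. Each player stores a snapshot that trails the regularized best response to the opponent's past play. Let $\ell_t$ be the payoff by which the snapshot falls short of that response in round $t$, and let $\Phi_t$ be the Bregman divergence between them. The divergence can grow by at most $\ell_t$. If each information set is refreshed at a rate proportional to its counterfactual reach, refreshing removes a multiple of $K_t$, the Kullback–Leibler divergence between the two induced distributions over leaves. Schematically, after summing over the players,

$$
\mathbb E_t[\Phi_t]-\Phi_{t-1}\le \ell_t-\Lambda K_t,
\qquad
\ell_t\lesssim\sqrt{V_tK_t}+DK_t .
$$

Here $V_t$ is the on-policy variance of the advantages and $\Lambda$ is the scale of the regularizer. Together these inequalities force $\ell_t$ to be $O(V_t/\Lambda)$ on average. One policy-improvement step from the snapshot earns $\Omega(V_t/D)$, which covers the loss once $\Lambda$ is a large enough multiple of $D$. All of these quantities are weighted by the probability of actually reaching an information set, so the number of information sets never enters the comparison.

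We obtain constant expected regret and an expected average gap of at most $300Dn\ln n/T$ in every finite two-player zero-sum perfect-recall game. A round touches $O(\log n)$ leaves in expectation, and no parameter needs tuning. Up to logarithms and powers of $D$, the comparison with earlier bounds is as follows.

| Method | Running time | Worst case for $n$ leaves |
|---|---|---|
| Balanced sampling [2, 11] | $N/\varepsilon^2$ | $n/\varepsilon^2$ |
| First-order methods [7, 10] | $n\log\Pi/\varepsilon$ | $n^2/\varepsilon$ |
| Theorems 2 and 3 | $n/\varepsilon$ | $n/\varepsilon$ |

At $\varepsilon=n^{-1/2}$, for example, the worst-case bound improves from $n^2$ to $n^{3/2}$.

Finally, we replace the sampled trajectories by deterministic clocks. Applying the same argument to every subtree gives the same dependence on $n$ and $\varepsilon$, at the price of two more factors of $D$.

## 2 Related Work

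CFR [28] reduces regret in an extensive-form game to local regrets, and MCCFR [19] estimates them from sampled parts of the tree. Farina et al. [8] extend this sampling framework to general regret minimizers. Baselines [22] reduce the variance of the estimates, and the predictive baseline of Davis et al. [6] maintains exact values under suitable sampling schemes. Li et al. [20] correlate the draws at chance nodes. Lazy-CFR [27] is the closest earlier algorithm in its scheduling: it postpones the update of an information set until enough counterfactual reach has accumulated, and it converges at rate $T^{-1/2}$. Rates of order $T^{-1}$ are known for a cyclic block-coordinate method [5] and, in games with a fully mixed equilibrium, for scale-invariant predictive CFR [26]. Both process the whole game in every round.

For matrix games and finite-sum variational inequalities, variance reduction combines sampling with a $1/\varepsilon$ dependence [1, 3, 4]. Applied to the sequence form, the generic bounds still contain the range of the regularizer, which is the source of the factor $\log\Pi$. For box-simplex games, the corresponding dimension factor is addressed by area convexity [23] and by coordinate methods whose sampling probabilities follow the opponent's strategy [24]. Our result covers arbitrary perfect-recall information structures for both players.

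Several ingredients are taken from earlier work. The regularizer is a dilated entropy [12], and the exploration strategy and weights adapt balanced constructions from [2, 8, 11]. The look-ahead is an extra-gradient step [21], taken longer than the update step as in [13]. Randomly refreshed snapshots appear in loopless variance reduction [1, 16], and lazy strategy averaging appears in [18]. We also use the be-the-leader argument [15], the performance-difference identity [14, 28], and a standard Hellinger change of measure. We prove each of these in the form needed.

## 3 Preliminaries and Lazy-EG

Consider a finite two-player zero-sum game with perfect recall. Its tree has height $D$, leaf set $Z$ with $n=|Z|\ge2$, and at most $k\ge2$ actions at each decision node. Leaf $z$ pays $u(z)\in[-1,1]$ to player $X$ and $-u(z)$ to player $Y$. Let $c(z)>0$ be the product of the chance probabilities on the path to $z$. We state definitions for $X$. Those for $Y$ follow by exchanging the players and replacing $u$ by $-u$, and we add player superscripts when both occur.

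We use the sequence form [25]. A sequence is either $\emptyset$ or a pair $Ia$ of an information set and one of its actions. Let $p_I$ be the parent sequence of $I$, let $C(\sigma)$ be the information sets with parent $\sigma$, and let $\sigma(z)$ be the player's last sequence on the path to $z$. For information sets of the same player, write $J\succeq I$ if $J=I$ or $J$ follows $I$.

Let $Z_I$ be the leaves whose path meets $I$, and let $Z_{Ia}$ be those whose path takes $a$ at $I$. Their sizes are $n_I$ and $n_{Ia}$, and $Z_\emptyset=Z$. By perfect recall, $Z_I$ is the disjoint union of the sets $Z_{Ia}$. Likewise, $Z_\sigma$ is the disjoint union of $\{z:\sigma(z)=\sigma\}$ and the sets $Z_J$ with $J\in C(\sigma)$.

A behavioral strategy $x=(x_I)_I$ has realization plan $x[\emptyset]=1$ and $x[Ia]=x[p_I]\,x_I(a)$. We abbreviate $x[z]=x[\sigma(z)]$. Sums, differences and inner products of strategies always refer to realization plans. A profile induces the leaf distribution and bilinear payoff

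$$
P_{x,y}(z)=c(z)\,x[z]\,y[z],
\qquad
U(x,y)=\sum_zP_{x,y}(z)\,u(z).
$$

The *counterfactual reach* $r_y(I)\in[0,1]$ is the sum, over the nodes of $I$, of the product of the chance and opponent probabilities on the path to the node. For every $x$,

$$
P_{x,y}(Z_I)=x[p_I]\,r_y(I),
\qquad
P_{x,y}(Z_{Ia})=x[Ia]\,r_y(I).
\tag{1}
$$

The duality gap is $\operatorname{Gap}(x,y)=\max_{x'}U(x',y)-\min_{y'}U(x,y')$. For played profiles $(x_t,y_t)$, define

$$
g_t[\sigma]=\sum_{z:\sigma(z)=\sigma}c(z)\,u(z)\,y_t[z],
\qquad
\operatorname{Reg}_X(T)=\max_x\sum_{t=1}^T\langle g_t,x-x_t\rangle .
$$

Thus $\langle g_t,x\rangle=U(x,y_t)$. The uniform averages $\bar x_T,\bar y_T$ satisfy

$$
0\le T\operatorname{Gap}(\bar x_T,\bar y_T)=\operatorname{Reg}_X(T)+\operatorname{Reg}_Y(T).
\tag{2}
$$

We now describe the algorithm, which we call Lazy-EG (lazy extra-gradient). Fix a scale $\Lambda>0$, and define the balanced strategy and the weights

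$$
\mu_I(a)=\frac{n_{Ia}}{n_I},
\qquad
w_I=\frac{\Lambda\,n_I}{\mu[p_I]}.
\tag{3}
$$

For a vector $\theta$ indexed by sequences, the *leader* $x^\theta$ is defined from the leaves upward by

$$
\begin{aligned}
R[\sigma]&=\theta[\sigma]+\sum_{J\in C(\sigma)}v_J,\\
v_I&=w_I\ln\sum_a\mu_I(a)\,e^{R[Ia]/w_I},\\
x^\theta_I(a)&=\mu_I(a)\,e^{(R[Ia]-v_I)/w_I}.
\end{aligned}
\tag{4}
$$

Every leader is fully mixed, and $x^0=\mu$. Put $\theta_t=\sum_{s\le t}g_s$ and $\tilde x_t=x^{\theta_t}$, so that $\tilde x_0=\mu$.

The players store fully mixed *snapshots* $\hat x_t$ and $\hat y_t$, initially equal to their balanced strategies. Write $P_t=P_{\hat x_t,\hat y_t}$ and $r_t=r_{\hat y_t}$. The advantage of action $a$ at $I$ is

$$
\alpha_{t,I}(a)=\mathbb E_{P_t}[u\mid Z_{Ia}]-\mathbb E_{P_t}[u\mid Z_I]\in[-2,2].
$$

By (1), it has mean zero under $\hat x_{t,I}$. To *refresh* $I$ at the end of round $t$ means to set $\hat x_{t+1,J}=\tilde x_{t,J}$ for all $J\succeq I$. Local snapshots that are not overwritten stay unchanged.

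In round $t$, both players simultaneously do the following.

1. **Look ahead.** Play
$$
x_{t,I}(a)=\hat x_{t,I}(a)\Bigl(1+\frac{\alpha_{t,I}(a)}{4D}\Bigr).
\tag{5}
$$
2. **Sample.** Draw a leaf from $P_{\mu,\hat y_t}$. Independently draw a budget $\beta$ with $\Pr(\beta\ge s)=1/s$ for $s\ge1$.
3. **Refresh.** Refresh the player's first information set $I$ on the sampled path with $n_I\le\beta$, if there is one.

Neither (4) nor (5) is recomputed on the whole tree in each round. Section 7 shows that only the paths to leaves in $Z_I$ need to be visited.

**Notation and model.** We write $\mathbb E_t$ for expectation conditional on the samples of rounds $1,\dots,t-1$. These samples determine $\hat x_t$, $x_t$ and $\tilde x_t$. For a function $f$ on leaves, $\|f\|_t^2=\mathbb E_{P_t}f^2$. Running times assume an explicitly given tree and unit-cost real arithmetic, including exponentials, logarithms and uniform draws. The notation $O(\cdot)$ hides absolute constants, and $\widetilde O(\cdot)$ also hides logarithmic factors.

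## 4 Starting from the Be-the-Leader Bound

For fully mixed $x'$, define the dilated divergence

$$
B(x,x')=\sum_Iw_I\,x[p_I]\operatorname{KL}(x_I\,\|\,x'_I).
$$

The following standard inequality will bound both the regret of the leader and the drift of the leader away from the snapshot.

**Fact 1 (One-step leader inequality).** *For any positive weights, any strategy $x$, and any vectors $\theta,g$,*

$$
B(x,x^{\theta+g})-B(x,x^\theta)\le\langle g,\,x^{\theta+g}-x\rangle .
\tag{6}
$$

*Proof.* Take arbitrary numbers $v_I$ and put $R[\sigma]=\theta[\sigma]+\sum_{J\in C(\sigma)}v_J$. Then $\langle R,x\rangle=\langle\theta,x\rangle+\sum_Ix[p_I]v_I$. Since $x[p_I]=\sum_ax[Ia]$,

$$
\langle\theta,x\rangle=R[\emptyset]+\sum_{I,a}x[Ia]\,\bigl(R[Ia]-v_I\bigr).
\tag{7}
$$

Now use the values in (4), and write $\Psi(\theta)=R[\emptyset]$. We have $R[Ia]-v_I=w_I\ln\bigl(x^\theta_I(a)/\mu_I(a)\bigr)$, so (7) becomes

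$$
\langle\theta,x\rangle=\Psi(\theta)+B(x,\mu)-B(x,x^\theta).
$$

The left side of (6) therefore equals $\Psi(\theta+g)-\Psi(\theta)-\langle g,x\rangle$ for every $x$. It is nonpositive at $x=x^{\theta+g}$. Hence $\Psi(\theta+g)-\Psi(\theta)\le\langle g,x^{\theta+g}\rangle$, which proves (6). ∎

The weights (3) keep the initial divergence nearly linear in $n$.

**Lemma 1 (Range of the regularizer).** *Every strategy $x$ satisfies $B(x,\mu)\le\Theta:=\Lambda n\ln n$.*

*Proof.* The sets $Z_J$ with $J\in C(Ia)$ are disjoint subsets of $Z_{Ia}$. Thus

$$
\sum_{J\in C(Ia)}w_J\le\frac{\Lambda n_{Ia}}{\mu[Ia]}=w_I,
\qquad\text{and likewise}\qquad
\sum_{J\in C(\emptyset)}w_J\le\Lambda n .
$$

Define recursively

$$
b_I=w_I\operatorname{KL}(x_I\,\|\,\mu_I)+\sum_ax_I(a)\sum_{J\in C(Ia)}b_J,
$$

so that $B(x,\mu)=\sum_{J\in C(\emptyset)}b_J$. Induction from the leaves gives

$$
b_I\le\sum_ax_I(a)\Bigl(w_I\ln\frac{n_I}{n_{Ia}}+w_I\ln n_{Ia}\Bigr)=w_I\ln n_I .
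$$

Summing over $C(\emptyset)$ completes the proof. ∎

Summing (6) over rounds gives $\sum_{t\le T}\langle g_t,x-\tilde x_t\rangle\le\Theta$ for every $x$ and every outcome of the sampling. It remains to compare the leader with the played strategy. Define

$$
\ell_t^X=\langle g_t,\tilde x_t-\hat x_t\rangle,
\qquad
G_t^X=U(x_t-\hat x_t,\hat y_t),
\qquad
Q_t=U(x_t-\hat x_t,\,y_t-\hat y_t).
$$

These are the loss from lagging behind the leader, the gain from looking ahead, and the interaction between the two look-ahead steps. Bilinearity gives

$$
\begin{aligned}
\operatorname{Reg}_X(T)&\le\Theta+\sum_{t=1}^T\bigl(\ell_t^X-G_t^X-Q_t\bigr),\\
\operatorname{Reg}_Y(T)&\le\Theta+\sum_{t=1}^T\bigl(\ell_t^Y-G_t^Y+Q_t\bigr).
\end{aligned}
\tag{8}
$$

No comparator appears on the right. We can therefore take expectations without having to control a maximum of sampling errors.

## 5 Single-Player Look-Ahead and Lag Bounds

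Fix player $X$ and a round $t$. We measure the two displacements from the snapshot by

$$
V_t^X=\sum_{I,a}P_t(Z_{Ia})\,\alpha_{t,I}(a)^2,
\qquad
K_t^X=\operatorname{KL}\bigl(P_t\,\|\,P_{\tilde x_t,\hat y_t}\bigr).
$$

For any fully mixed $x'$, expanding the log-likelihood ratio along each path gives

$$
\operatorname{KL}\bigl(P_t\,\|\,P_{x',\hat y_t}\bigr)=\sum_IP_t(Z_I)\operatorname{KL}(\hat x_{t,I}\,\|\,x'_I).
\tag{9}
$$

Let $\xi_I$ be the function on leaves that equals $\alpha_{t,I}(a)$ on $Z_{Ia}$ and vanishes outside $Z_I$. Put

$$
A_t^X=\sum_I\xi_I,
\qquad
L_t^X(z)=\frac{x_t[z]}{\hat x_t[z]}.
$$

**Lemma 2 (Look-ahead bound).** *For every strategy $x'$,*

$$
U(x'-\hat x_t,\hat y_t)=\sum_{I,a}x'[Ia]\,r_t(I)\,\alpha_{t,I}(a)=\mathbb E_{P_{x',\hat y_t}}A_t^X .
\tag{10}
$$

*Moreover, $\mathbb E_{P_t}A_t^X=0$, $|A_t^X|\le2D$, $|L_t^X-1|\le1$, and*

$$
\|A_t^X\|_t^2=V_t^X,
\qquad
\|L_t^X-1\|_t^2\le\frac{V_t^X}{4D^2},
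\qquad
G_t^X\ge\frac{V_t^X}{8D}.
\tag{11}
$$

*Proof.* Apply (7) with $\theta$ the utility vector against $\hat y_t$ and $v_I=r_t(I)\,\mathbb E_{P_t}[u\mid Z_I]$. By (1) and the partition of $Z_\sigma$,

$$
\hat x_t[\sigma]\,R[\sigma]=\mathbb E_{P_t}[u\,\mathbf 1_{Z_\sigma}].
$$

Thus $R[\emptyset]=U(\hat x_t,\hat y_t)$ and $R[Ia]-v_I=r_t(I)\alpha_{t,I}(a)$. This is the first equality in (10), and the second follows from (1).

Each $\xi_I$ has mean zero under $P_t$. If distinct information sets $I$ and $J$ of the player share a leaf, then one follows the other, say $J\succeq I$. By perfect recall, $\xi_I$ is then constant on $Z_J$. The functions $\xi_I$ are therefore orthogonal, and

$$
\|A_t^X\|_t^2=\sum_I\|\xi_I\|_t^2=V_t^X .
$$

At most $D$ of them are nonzero at any leaf, so $|A_t^X|\le2D$.

For each sequence, the ratio $L[\sigma]=x_t[\sigma]/\hat x_t[\sigma]$ is a product of at most $D$ factors in $[1-\frac1{2D},1+\frac1{2D}]$. It therefore lies in $[\frac12,2]$. Telescoping along a path gives

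$$
L_t^X-1=\frac1{4D}\sum_IL[p_I]\,\xi_I,
$$

and orthogonality gives the second claim in (11). Finally, (10) with $x'=x_t$, together with (5), gives

$$
G_t^X=\frac1{4D}\sum_IL[p_I]\,\|\xi_I\|_t^2\ge\frac{V_t^X}{8D}. \qquad ∎
$$

The loss $\ell_t^X$ is measured against the opponent's played strategy $y_t$. To include the opponent's look-ahead, define

$$
f_t^X=A_t^X+u\cdot(L_t^Y-1).
$$

Lemma 2 gives $|f_t^X|\le2D+1\le3D$.

**Lemma 3 (Lag bound).** *Let $x'$ be fully mixed, let $P'=P_{x',\hat y_t}$, and suppose that $P'=P_t$ outside a set $E\subseteq Z$. Then*

$$
\langle g_t,x'-\hat x_t\rangle\le2\,\|f_t^X\mathbf 1_E\|_t\sqrt{\operatorname{KL}(P_t\|P')}+3D\operatorname{KL}(P_t\|P').
\tag{12}
$$

*In particular,*

$$
\ell_t^X\le h_t^X:=2\,\|f_t^X\|_t\sqrt{K_t^X}+3DK_t^X .
\tag{13}
$$

*Proof.* By the definition of $L_t^Y$, and then by (10) and $\mathbb E_{P_t}A_t^X=0$,

$$
\langle g_t,x'-\hat x_t\rangle
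=\sum_z\bigl(P'(z)-P_t(z)\bigr)\,u(z)L_t^Y(z)
=\sum_{z\in E}\bigl(P'(z)-P_t(z)\bigr)f_t^X(z).
$$

Put $s=\sqrt{P'}-\sqrt{P_t}$, so that $P'-P_t=2\sqrt{P_t}\,s+s^2$. By Cauchy–Schwarz, the last sum is at most

$$
2\,\|f_t^X\mathbf 1_E\|_t\Bigl(\sum_zs(z)^2\Bigr)^{1/2}+3D\sum_zs(z)^2 .
$$

The inequality $-\ln q\ge2(1-\sqrt q)$ gives

$$
\operatorname{KL}(P_t\|P')\ge2-2\sum_z\sqrt{P_t(z)P'(z)}=\sum_zs(z)^2 .
$$

This proves (12). Taking $x'=\tilde x_t$ and $E=Z$ gives (13). ∎

Lemma 3 does not require the leader to be close to the snapshot. This matters because the waiting time for a refresh is unbounded.

We next show that refreshing removes the divergence that appears in (13). Define

$$
\Phi_t^X=B(\hat x_{t+1},\tilde x_t),
\qquad
\pi_t(I)=\frac{\mu[p_I]\,r_t(I)}{n_I}=\frac{\Lambda\,r_t(I)}{w_I}.
\tag{14}
$$

Then $\Phi_0^X=0$ and $\Phi_t^X\ge0$.

**Lemma 4 (Refresh bound).** *For every $t\ge1$,*

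$$
\mathbb E_t\Phi_t^X\le\Phi_{t-1}^X+\ell_t^X-\Lambda K_t^X .
\tag{15}
$$

*Proof.* Fact 1 with $x=\hat x_t$ gives $B(\hat x_t,\tilde x_t)\le\Phi_{t-1}^X+\ell_t^X$.

Refreshing $I$ sets the terms of $B(\hat x_t,\tilde x_t)$ with $J\succeq I$ to zero. It leaves every other term unchanged. Indeed, if $J\not\succeq I$, then neither $J$ nor any of its predecessors is overwritten.

By (1), the sampled path meets $J$ with probability $\mu[p_J]r_t(J)$. Independently, $\beta\ge n_J$ with probability $1/n_J$. If both events occur, then $J$ or one of its predecessors is refreshed. The term at $J$ is therefore removed with probability at least $\pi_t(J)$, and the expected decrease is at least

$$
\sum_J\pi_t(J)\,w_J\,\hat x_t[p_J]\operatorname{KL}(\hat x_{t,J}\|\tilde x_{t,J})
=\Lambda\sum_JP_t(Z_J)\operatorname{KL}(\hat x_{t,J}\|\tilde x_{t,J}).
$$

By (9), this equals $\Lambda K_t^X$. ∎

## 6 Two-Player Analysis

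We now combine the bounds for the two players. From here on, $V_t$, $K_t$, $\ell_t$, $G_t$ and $\Phi_t$ without a superscript denote sums over the players. The only coupling in Section 5 is the opponent's look-ahead inside $f_t^X$ and $f_t^Y$.

**Lemma 5 (Coupled lag bound).** *With $[s]_+=\max\{s,0\}$,*

$$
\bigl[2h_t^X-150DK_t^X\bigr]_++\bigl[2h_t^Y-150DK_t^Y\bigr]_+\le\frac{V_t}{16D},
\qquad
|Q_t|\le\frac{V_t}{8D}.
\tag{16}
$$

*Proof.* Maximizing a quadratic in $\sqrt{K_t^X}$ gives

$$
2h_t^X-150DK_t^X=4\|f_t^X\|_t\sqrt{K_t^X}-144DK_t^X\le\frac{\|f_t^X\|_t^2}{36D}.
$$

Put $a=\sqrt{V_t^X}$ and $b=\sqrt{V_t^Y}$. By (11), $\|f_t^X\|_t\le a+b/2$ and $\|f_t^Y\|_t\le b+a/2$. Hence

$$
\|f_t^X\|_t^2+\|f_t^Y\|_t^2\le\tfrac54(a^2+b^2)+2ab\le\tfrac94V_t,
$$

which proves the first claim. For the second, $Q_t=\mathbb E_{P_t}[u(L_t^X-1)(L_t^Y-1)]$. Cauchy–Schwarz and (11) give $|Q_t|\le ab/(4D^2)\le V_t/(8D)$. ∎

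**Theorem 1 (Constant regret).** *In any finite two-player zero-sum perfect-recall game, run Lazy-EG with $\Lambda=150D$, so that $\Theta=150Dn\ln n$. For every $T$, each player's expected regret is at most $7\Theta$, and*

$$
\mathbb E\operatorname{Gap}(\bar x_T,\bar y_T)\le\frac{300\,Dn\ln n}{T}.
$$

*Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\operatorname{Gap}(\bar x_T,\bar y_T)\le\frac{300\,Dn\ln n}{\delta T}
\qquad\text{for all }T\ge1 .
$$

*Proof.* Define

$$
M_T=2\Theta+\sum_{t=1}^T(\ell_t-G_t)+\Phi_T .
$$

The terms $Q_t$ cancel when the two inequalities in (8) are added. Together with (2), this gives

$$
M_T\ge T\operatorname{Gap}(\bar x_T,\bar y_T)\ge0 .
$$

Each $M_T$ takes finitely many values, since there are finitely many possible refreshes in each round. Lemma 4, followed by (13), (16) and (11), gives

$$
\mathbb E_tM_t-M_{t-1}\le2\ell_t-150DK_t-G_t\le\frac{V_t}{16D}-\frac{V_t}{8D}=-\frac{V_t}{16D}.
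$$

Thus $M_T$ is a nonnegative supermartingale with $M_0=2\Theta$. The expected-gap bound follows. So does the uniform bound, by the maximal inequality $\Pr(\sup_TM_T\ge M_0/\delta)\le\delta$. Summing the last display also yields

$$
\mathbb E\sum_{t=1}^\infty\frac{V_t}{16D}\le2\Theta .
\tag{17}
$$

For the individual regrets, sum (15) and use $\Phi_T^X\ge0=\Phi_0^X$. This gives $\mathbb E\sum_{t\le T}(\ell_t^X-150DK_t^X)\ge0$. Hence, by (13), (16) and (17),

$$
\mathbb E\sum_{t\le T}\ell_t^X\le\mathbb E\sum_{t\le T}\bigl(2\ell_t^X-150DK_t^X\bigr)\le2\Theta .
$$

Also $G_t^X\ge0$ and $\mathbb E\sum_t|Q_t|\le4\Theta$. Substituting in (8) gives $\mathbb E\operatorname{Reg}_X(T)\le7\Theta$. The argument for $Y$ is the same. ∎

## 7 Running Time

Theorem 1 requires a number of rounds that is nearly linear in $n$. It remains to show that these rounds are cheap. The played realization plan may change at almost every sequence in a single round. Its behavioral representation, however, changes only along the paths affected by a refresh.

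**Lemma 6 (Cost of a refresh).** *After $O(Dn)$ preprocessing, Lazy-EG can be implemented so that refreshing $I$ takes time $O(Dk\,n_I)$. Apart from sampling and refreshing, a round takes constant time. The average profile and its duality gap can be computed in time $O(Dn)$.*

The implementation caches the counterfactual values of the snapshots and accumulates the played strategies lazily. Details are in Appendix A.

**Theorem 2 (Near-linear running time).** *For every finite two-player zero-sum perfect-recall game and every $\varepsilon\in(0,1]$, a profile with duality gap at most $\varepsilon$ can be computed in expected time*

$$
O\!\left(\frac{n\,(D\log k\,\log n)^2}{\varepsilon}\right).
$$

*Proof.* Replace each decision among more than two actions by a balanced binary tree of decisions. Use the same tree at all nodes of an information set, and place corresponding new nodes in a common information set. This preserves perfect recall, the leaves, and the attainable realization plans on the original sequences. The new game has at most two actions per decision and height at most $D'=D\lceil\log_2k\rceil$.

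Run Lazy-EG on this game for $T=\lceil600D'n\ln n/\varepsilon\rceil$ rounds. A trajectory can be sampled in time $O(D'\log n)$, using binary search at chance nodes. A refreshed information set has $n_I\le\min\{n,\beta\}$, and

$$
\mathbb E\min\{n,\beta\}=1+\int_1^n\frac{ds}{s}=1+\ln n .
$$

By Lemma 6, the run takes expected time $O(TD'\log n)$.

By Theorem 1, its output has gap at most $\varepsilon$ with probability at least $1/2$. Compute the gap, and repeat independently if it is too large. The expected total time is at most twice that of one run. ∎

The linear dependence on $n$ is necessary, even for constant $\varepsilon<1$. Let $Y$ publicly choose one of $n/2$ subgames. In each subgame, $X$ guesses a fixed bit and receives $1$ if correct and $-1$ otherwise. In a profile with gap below $1$, player $X$ favors the correct guess in every subgame. An algorithm that is always correct must therefore inspect at least $n/2$ leaves.

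## 8 Deterministic Updates

The sampling in Lazy-EG serves only to overwrite each information set $I$ at rate at least $\pi_t(I)$. We can instead give each information set a clock, initially zero, that advances by $\pi_t(I)$ in round $t$. At the end of the round, every information set whose clock has reached $1$ is refreshed. Refreshing $I$ resets the clocks of all $J\succeq I$ to zero. The played strategies are still given by (5).

**Theorem 3 (Constant regret with deterministic updates).** *Run deterministic Lazy-EG with $\Lambda=300D^2$, so that $\Theta=300D^2n\ln n$. For every $T$, each player's regret is at most $7\Theta$, and*

$$
\operatorname{Gap}(\bar x_T,\bar y_T)\le\frac{600\,D^2n\ln n}{T}.
$$

*Consequently, for $\varepsilon\in(0,1]$, a profile with gap at most $\varepsilon$ can be computed deterministically in time $\widetilde O(D^4n/\varepsilon)$.*

**Proof idea.** A random refresh removes the divergence present at a typical time. A clock may instead ring just when the divergence happens to be small, so Lemma 4 does not apply. We bound the largest divergence at $I$ between two refreshes by applying Fact 1 and Lemma 3 to the subtree rooted at $I$. Each leaf belongs to at most $D$ such subtrees, which explains the additional factor of $D$ in $\Lambda$. The full proof is in Appendix B.

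## 9 Conclusion and Future Work

A $T^{-1}$ convergence rate is compatible with Monte Carlo rounds and with a linear dependence on the size of the game. For every two-player zero-sum perfect-recall game of polylogarithmic height, an $\varepsilon$-Nash equilibrium can be computed in time $\widetilde O(n/\varepsilon)$, with or without randomness. The proof matches the refresh rate of each information set to the weight with which its staleness affects payoffs.

The result concerns computation with a known game and uses a soft-max local rule. It makes no claim about unmodified MCCFR or about learning from bandit feedback, and we have not evaluated the algorithm empirically. When $n$ is much larger than $N$, balanced sampling remains better at low accuracy, and variance reduction remains better for dense matrix games. It is open whether the matrix-game bound $\widetilde O(n+\sqrt{nN}/\varepsilon)$ of [3] extends to all extensive-form games, and whether the polynomial dependence on the height can be removed.

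## Appendix A. Proof of Lemma 6

Preprocessing computes the lists $Z_I$, the counts, the balanced strategies and the weights. The tree has $O(Dn)$ nodes and each leaf belongs to at most $D$ lists, so this takes time $O(Dn)$. The data below can be initialized within the same bound. We describe them for $X$, and $Y$ stores the corresponding data.

**Cached values.** Besides $\hat x_I$ and $x_I$ at every information set, store for each sequence $Ia$

$$
W[Ia]=\sum_{z\in Z_{Ia}}c(z)\,u(z)\,\hat y[z]\,\frac{\hat x[z]}{\hat x[Ia]},
$$

and the analogous sum $W'[Ia]$ with $u$ replaced by $1$. Their ratio is $\mathbb E_{P_t}[u\mid Z_{Ia}]$. Hence the advantages and the played strategy at $I$ can be computed in time $O(k)$ from the data at $I$. A leaf contributes to at most $D$ pairs of these sums over both players, and its contributions can be computed in time $O(D)$ along its path.

**Cumulative strategies.** Let $S_t^X=\sum_{s\le t}x_s$, so that $S_t^X[\emptyset]=t$. At each information set $J$, store $S_s^X[p_J]$ and all $S_s^X[Ja]$, where $s$ is the last round after which $x_J$ was recomputed. Initially $s=0$. Since $x_J$ has been constant after round $s$,

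$$
S_t^X[Ja]=S_s^X[Ja]+x_J(a)\bigl(S_t^X[p_J]-S_s^X[p_J]\bigr).
\tag{A.1}
$$

Thus $S_t^X$ can be evaluated along any path, from the root downward, in time $O(D)$.

**Refreshing.** Suppose that $X$ refreshes $I$ after round $t$. Call an information set of either player *affected* if it meets the path to a leaf of $Z_I$. There are at most $Dn_I$ affected sets, and they include all $J\succeq I$. Perform the following steps.

1. For every $J\succeq I$ and action $a$, compute
$$
\theta_t[Ja]=\sum_{z:\sigma(z)=Ja}c(z)\,u(z)\,S_t^Y[z].
$$
All leaves in these sums lie in $Z_I$, and each value $S_t^Y[z]$ is obtained from (A.1) for $Y$.

2. Run (4) on the sets $J\succeq I$. This uses no other coordinate of $\theta_t$ and yields $\tilde x_{t,J}$.

3. For each $z\in Z_I$, subtract its contributions from both players' cached sums. Overwrite the snapshots at $J\succeq I$, and add the new contributions. Other leaves contribute the same amounts as before, since their paths meet no overwritten information set.

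4. At every affected information set, bring the stored cumulative values up to round $t$ by (A.1), and then recompute the played strategy. At an unaffected set, neither the snapshot nor the cached sums have changed, so the played strategy is already correct.

Each step takes time $O(Dk\,n_I)$. Several refreshes after the same round can be processed one after another, because none of them changes $S_t^X$ or $S_t^Y$.

Finally, one top-down pass with (A.1) gives the average profile. One bottom-up pass for each player gives the best-response values, and hence the gap. These passes take time $O(Dn)$. ∎

## Appendix B. Proof of Theorem 3

Fact 1, inequality (8), and Lemmas 1, 2, 3 and 5 hold for any refresh schedule. We need a replacement for Lemma 4.

### B.1 Divergence between refreshes

Fix player $X$ and an information set $I$. Write $d_t(J)=\operatorname{KL}(\hat x_{t,J}\|\tilde x_{t,J})$, and define

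$$
B_I(x,x')=\sum_{J\succeq I}w_J\,x[p_J]\operatorname{KL}(x_J\|x'_J),
\qquad
K_{t,I}=\sum_{J\succeq I}P_t(Z_J)\,d_t(J),
$$

$$
h_{t,I}=2\,\|f_t^X\mathbf 1_{Z_I}\|_t\sqrt{K_{t,I}}+3DK_{t,I}\ \ge0 .
$$

The sets $J\succeq I$ form a decision problem with the single root $I$, and the recursion (4) on them depends only on their own sequences. Apply Fact 1 to this problem and multiply by $\hat x_t[p_I]$. This gives

$$
B_I(\hat x_t,\tilde x_t)-B_I(\hat x_t,\tilde x_{t-1})\le\langle g_t,x'-\hat x_t\rangle,
$$

where the behavioral strategy $x'$ agrees with $\tilde x_t$ at all $J\succeq I$ and with $\hat x_t$ elsewhere. The distribution $P_{x',\hat y_t}$ equals $P_t$ outside $Z_I$. By (9), $\operatorname{KL}(P_t\|P_{x',\hat y_t})=K_{t,I}$. Lemma 3 therefore yields

$$
B_I(\hat x_t,\tilde x_t)\le B_I(\hat x_t,\tilde x_{t-1})+h_{t,I}.
\tag{B.1}
$$

Split $\{1,\dots,T\}$ into *periods* by cutting after every round in which $I$ or one of its predecessors is refreshed. If $t$ begins a period, then $B_I(\hat x_t,\tilde x_{t-1})=0$. Otherwise,

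$$
B_I(\hat x_t,\tilde x_{t-1})\le B_I(\hat x_{t-1},\tilde x_{t-1}),
$$

because a refresh sets some terms to zero and leaves the others unchanged. For every round $t$ in a period $\mathcal T$, (B.1) now implies

$$
w_I\,\hat x_t[p_I]\,d_t(I)\le B_I(\hat x_t,\tilde x_t)\le\sum_{s\in\mathcal T}h_{s,I}.
$$

The clock of $I$ is below $1$ before the last round of the period, and $\pi_t(I)\le1$. Hence $\sum_{t\in\mathcal T}\pi_t(I)\le2$. Multiply the last display by $\pi_t(I)$, use (14), and sum over all rounds and periods:

$$
\Lambda\sum_{t\le T}P_t(Z_I)\,d_t(I)\le2\sum_{t\le T}h_{t,I}.
\tag{B.2}
$$

Each leaf lies in at most $D$ of the sets $Z_I$, and each $J$ satisfies $J\succeq I$ for at most $D$ sets $I$. Thus

$$
\sum_I\|f_t^X\mathbf 1_{Z_I}\|_t^2\le D\,\|f_t^X\|_t^2,
\qquad
\sum_IK_{t,I}\le DK_t^X .
$$

Cauchy–Schwarz gives $\sum_Ih_{t,I}\le Dh_t^X$. Summing (B.2) over $I$ with $\Lambda=300D^2$, we obtain

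$$
150D\sum_{t\le T}K_t^X\le\sum_{t\le T}h_t^X .
\tag{B.3}
$$

### B.2 Regret and duality gap

By (13) and (B.3),

$$
\sum_{t\le T}\ell_t^X\le\sum_{t\le T}h_t^X\le\sum_{t\le T}\bigl(2h_t^X-150DK_t^X\bigr),
$$

and the same holds for $Y$. By Lemma 5, each of $\sum_t\ell_t^X$, $\sum_t\ell_t^Y$ and their sum is at most $\sum_tV_t/(16D)$. Adding the inequalities in (8) and using (11) gives

$$
0\le T\operatorname{Gap}(\bar x_T,\bar y_T)\le2\Theta-\sum_{t\le T}\frac{V_t}{16D}.
$$

This proves the gap bound and shows that $\sum_tV_t/(16D)\le2\Theta$. It follows that each player's total lag is at most $2\Theta$ and that $\sum_t|Q_t|\le4\Theta$. By (8), each regret is at most $7\Theta$.

### B.3 Running time

Every refresh triggered by $I$ consumes at least one unit of its clock. For one player, the sum of $n_I$ over all refreshes in $T$ rounds is therefore at most

$$
\sum_{t\le T}\sum_In_I\,\pi_t(I)=\sum_{t\le T}\sum_IP_{\mu,\hat y_t}(Z_I)\le DT .
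$$

Represent each clock by its current rate and its value when it was last modified. Keep the clocks in a priority queue, ordered by the time at which they will reach $1$. The rate is available from the cache, since $r_t(I)=W'[Ia]$ for any action $a$. A refresh of $I$ changes rates or resets clocks only at its at most $Dn_I$ affected information sets. Including queue operations, it takes time $O\bigl(Dn_I(k+\log(Dn))\bigr)$.

The total time is therefore

$$
O\bigl(Dn\log(Dn)+TD^2(k+\log(Dn))\bigr).
$$

Make all decisions binary as in Theorem 2, so that $k=2$ and the height is at most $D'$. Taking $T=\lceil600D'^2n\ln n/\varepsilon\rceil$ gives gap at most $\varepsilon$ in time $\widetilde O(D^4n/\varepsilon)$. ∎
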